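# Degrees of Freedom of an Autoregression and the Penalty Needed for Uniformly Consistent Lag Selection

Claude

*Autonomous unpublished manuscript*

*We determine how much of the noise a least squares autoregression on $M$ lags can fit. For every non-explosive Gaussian autoregression with coefficient vector $\boldsymbol\beta$, every sample size and all initial values, the expected amount is at most a universal multiple of $M\log(2+\|\boldsymbol\beta\|^2)$ error variances. This order is attained by stationary processes, and even by a single superfluous lag. Up to constants, it is the smallest penalty for which all subsets search, or search after ordering the lags by their $t$-statistics, is uniformly consistent. Among horizons $M=o(n)$, the condition $M^2/n\to0$ is necessary and sufficient for uniform consistency of the residual variance over all stationary autoregressions. It can be dropped when $\|\boldsymbol\beta\|$ is bounded.*

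**Keywords** Autoregression; Generalized information criterion; Ordering of variables; Penalty; Toeplitz determinant; Uniform consistency.

**Mathematics Subject Classification** 62M10; 62J05.

## 1. Introduction

Consider the autoregression

$$Y_t=\beta_1Y_{t-1}+\dots+\beta_MY_{t-M}+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

with independent $N(0,\sigma^2)$ errors, written as $\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$. The horizon $M=M_n$ may grow with $n$, and we wish to recover $\Gamma=\{i:\beta_i\ne0\}$. For $J\subseteq J_M=\{1,\dots,M\}$, let $RSS(J)$ be the residual sum of squares of the fit on the lags in $J$. Mielniczuk and Teisseyre (2012) studied the criterion

$$\widetilde{GIC}(J)=n\log\frac{RSS(J)}{n-c_{n,|J|}}+|J|\,a_n .\tag{2}$$

It can be minimized over all nonempty subsets. The cheaper two-step procedure of Zheng and Loh (1997) ranks the lags by their absolute $t$-statistics in the full model, and minimizes the criterion over the resulting $M$ nested sets.

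Both procedures are governed by one random variable. With $\mathbf Q$ the projection on the column space of $\mathbf X$, put

$$W=\boldsymbol\varepsilon'\mathbf Q\boldsymbol\varepsilon=\|\boldsymbol\varepsilon\|^2-RSS(J_M)=\|\mathbf X\widehat{\boldsymbol\beta}-\mathbf X\boldsymbol\beta\|^2 .$$

It bounds the gain from superfluous lags, it measures the bias of the residual sum of squares, and it is the in-sample prediction error. For regressors independent of the errors, $W/\sigma^2$ is chi-square with $M$ degrees of freedom. For a fixed stationary autoregression, Mielniczuk and Teisseyre (2012, Lemma A.2), building on Zheng and Loh, use $W=O_P(M)$ under the condition $M^2/n\to0$. They deduce consistency of nested search when also $a_n/M\to\infty$ and $a_n/n\to0$. Similar restrictions on the horizon appear throughout the theory of order selection (Shibata, 1980; Ing and Wei, 2005; Jirak and Köstenberger, 2024).

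In practice the horizon and the penalty are chosen without knowing how close the process is to nonstationarity. We therefore ask which choices work for all processes at once. We first show that, over non-explosive processes with $\log(2+\|\boldsymbol\beta\|^2)\le L$,

$$\sup\mathbf EW\asymp\sigma^2\min(n,ML),\tag{3}$$

with universal constants, and that stationary processes attain this order. The effective number of degrees of freedom thus ranges from $M$ for bounded coefficients to $M^2$ for unrestricted ones. We then show that $ML$ is the critical order of the penalty for both selection procedures.

For a fixed order and a fixed process with unit roots, least squares and order selection are well understood (Tsay, 1984; Chan and Wei, 1988; Pötscher, 1989). Mikusheva (2007) and Andrews et al. (2026) obtain uniform results with one persistent root. General martingale bounds control $W$, or a regularized version, by a log-determinant of the design (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011; see also Chen et al., 2026). That quantity grows with $n$ and is unbounded over the stationary region.

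The closest finite-sample results are those of Simchowitz et al. (2018) and Sarkar and Rakhlin (2019), who treat linear systems started at zero without a stability margin. Their bounds require a burn-in, and contain additional logarithmic terms that depend on the Gramians or the Jordan structure. Chardon et al. (2026) study the analogous worst-case likelihood ratio in logistic regression. To our knowledge, neither the upper nor the lower bound in (3) was previously known.

Section 2 states the results and Sec. 3 illustrates them. The proofs are in the Appendix.

## 2. Preliminaries and Results

Let $\phi(z)=1-\sum_{i=1}^M\beta_iz^i$ and $\|\phi\|_\infty=\max_{|z|=1}|\phi(z)|$. We assume throughout that $n\ge M$ and that the process is non-explosive:

(A0) $\phi$ has no zeros in $|z|<1$.

Zeros on the unit circle may have any multiplicity. Define

$$L(\boldsymbol\beta)=\log(2+\|\boldsymbol\beta\|^2),\qquad \mu(\boldsymbol\beta)=\min_{i\in\Gamma}|\beta_i|/\|\phi\|_\infty ,$$

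where $\|\cdot\|$ is the Euclidean norm. Under (A0) we have $\|\phi\|_\infty\le2^M$, so $L(\boldsymbol\beta)\le2M$.

Let $\mathcal N(M,L)$ be the class of processes (1) satisfying (A0) and $L(\boldsymbol\beta)\le L$, with arbitrary initial values $Y_{1-M},\dots,Y_0$. Let $\mathcal S(M,L)$ be the subclass of stationary processes for which $\phi$ has no zeros in $|z|\le1$. Thus $\mathcal S(M,2M)$ contains every causal stationary Gaussian autoregression of order at most $M$. The letters $c$ and $C$, with or without numerical subscripts, denote positive universal constants.

### 2.1. *Degrees of Freedom*

**Theorem 2.1.** *Under* (A0), *for all $n\ge M\ge1$ and all initial values,*

$$\mathbf E\exp\{W/(8\sigma^2)\}\le\exp\{CM\,L(\boldsymbol\beta)\}.$$

*In particular, $P[W>8\sigma^2(CML(\boldsymbol\beta)+u)]\le e^{-u}$ for $u>0$.*

The next result shows that a single superfluous lag can account for a fixed fraction of this amount.

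**Theorem 2.2.** *Let $M\ge11$ and $5\le L\le2M$. There is a real polynomial $\phi_0$ of degree $M$, with $\phi_0(0)=1$ and all zeros on the unit circle, that has exactly two vanishing coefficients, those of $z^j$ and $z^{M-j}$, and the following property.*

*For every $n\ge ML/c_0$ and all $\rho<1$ sufficiently close to $1$, the stationary process with polynomial $\phi_0(\rho z)$ belongs to $\mathcal S(M,L)$, satisfies $\mu(\boldsymbol\beta)\ge e^{-2L}/M$, and*

$$P\big[RSS(J_M\setminus\{j\})-RSS(J_M)\ge c_1\sigma^2ML\big]\ge1/4 .$$

**Corollary 2.1.** *For $n\ge M\ge11$ and $5\le L\le2M$, relation* (3) *holds over $\mathcal S(M,L)$ and over $\mathcal N(M,L)$.*

We next ask whether a suitable averaging factor can correct the residual variance.

**Corollary 2.2.** *Let $M_n/n\to0$ and $5\le L_n\le2M_n$. If $M_nL_n/n\to0$, then $RSS(J_{M_n})/n$ is consistent for $\sigma^2$ uniformly over $\mathcal N(M_n,L_n)$. Otherwise, no deterministic multiple of $RSS(J_{M_n})$ is uniformly consistent over $\mathcal S(M_n,L_n)$.*

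For $L_n=2M_n$ the condition is exactly $M_n^2/n\to0$.

### 2.2. *All Subsets Search and the Two-step Procedure*

From now on $\Gamma\ne\emptyset$, and either $c_{n,k}=0$ or $c_{n,k}=k$ in (2). Let $0<\mu_n\le1$. We use the following conditions.

(A1.1) $a_n\to\infty$ and $a_n/(n\mu_n^2)\to0$.

(A1.2) $M_n\log M_n/n\to0$ and $5\le L_n\le2M_n$.

**Theorem 2.3.** *Assume* (A1.1) *and* (A1.2). *Let $\widehat\Gamma$ be selected by either all subsets search or the two-step procedure.*

(i) *If $a_n\ge C_2M_nL_n$, then $P(\widehat\Gamma\ne\Gamma)\to0$ uniformly over the processes in $\mathcal N(M_n,L_n)$ with $\mu(\boldsymbol\beta)\ge\mu_n$.*

(ii) *If $a_n\le c_2M_nL_n$, there are processes in $\mathcal S(M_n,L_n)$ with $\mu(\boldsymbol\beta)\ge e^{-2L_n}/M_n$ for which*

$$\liminf_nP(\widehat\Gamma\ne\Gamma)\ge\liminf_nP\big[\widetilde{GIC}(J_{M_n})<\widetilde{GIC}(\Gamma)\big]\ge1/4 .$$

When $\mu_n\le e^{-2L_n}/M_n$, the processes in (ii) belong to the class in (i). The threshold for the penalty is then of exact order $M_nL_n$.

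### 2.3. *Nested Family Search*

Let $j_{\max}=\max\Gamma$, and let $\hat j_{\max}$ minimize $\widetilde{GIC}(\{1,\dots,k\})$ over $1\le k\le M_n$. If the true order is bounded, the penalty need not depend on the horizon.

**Theorem 2.4.** *Fix $p\ge1$, and assume* (A1.1) *and $p\le M_n\le c_3n/p$. Then $P(\hat j_{\max}\ne j_{\max})\to0$ uniformly over all initial values and all $\boldsymbol\beta$ satisfying* (A0), *$j_{\max}\le p$ and $|\beta_{j_{\max}}|\ge\mu_n$.*

For these two averaging factors, this removes stationarity, $M_n^2/n\to0$ and $a_n/M_n\to\infty$ from Theorem 2.6 of Mielniczuk and Teisseyre (2012).

## 3. Examples

### 3.1. *The Schwarz Rule*

Take $a_n=\log n$ and $\mu_n=n^{-1/3}$. With no bound on the coefficients, both procedures of Theorem 2.3 are uniformly consistent for $3\le M_n\le c\sqrt{\log n}$. Both fail to be so for $M_n=\lceil C\sqrt{\log n}\,\rceil$. With $L_n=5$, the corresponding horizons are $c\log n$ and $C\log n$. The unfavorable process changes with $n$, so this does not contradict consistency at a fixed process.

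### 3.2. *A Simple Extremal Process*

Let $B$ be the backward shift. Consider the stationary process $(1-\rho B)^{2m}Y_t=\varepsilon_t$ with $m$ odd, $M=2m$ and $n\ge CM^2$. Change the signs of alternate observations, and apply Lemma A.3 and the last two steps of Sec. A.3 with $d=1$ and $G=1$. This gives $P(W\ge c\sigma^2M^2)\ge1/4$ for $\rho$ near $1$.

In the limit, half of the regressors act as a polynomial trend and half as integrated noise. The resulting bias is of the type found by Dickey and Fuller (1979) and Nickell (1981), but its size is the product of the two dimensions.

### 3.3. *Explosive Processes*

Condition (A0) cannot be omitted. Take $\phi(z)=(1-2z)^2$ and initial values $K2^t$. As $K\to\infty$, the column space of $\mathbf X$ tends to the span of $(2^t)$ and $(\sum_{s=1}^{t-1}2^{t-s}\varepsilon_s)$. This span contains $v_t=\sum_{s=t}^n2^{t-s}\varepsilon_s$, and $(\boldsymbol\varepsilon'\mathbf v)^2/(n\|\mathbf v\|^2)\to3\sigma^2/4$ in probability. Phillips and Magdalinos (2013) describe a related effect in vector autoregressions.

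## Appendix

We take $\sigma=1$. Unmarked integrals are over $x\in[0,1)$, with polynomials evaluated at $e(x)=e^{2\pi ix}$. For a bounded $v\ge0$ with integrable logarithm, $\mathbf T_k(v)$ is the $k\times k$ Toeplitz matrix with symbol $v$, and $D_k(v)$ is its determinant. We use four classical facts; for the first three see Simon (2005).

(T1) $\exp\int\log v\le D_{k+1}(v)/D_k(v)\le\int v$.

(T2) By (T1) and the strong Szegő theorem, $\log D_k(v)\le k\int\log v+\sum_{l\ge1}l\,|\widehat{\log v}(l)|^2$.

(T3) $D_k(v)=\mathbf E\prod_{i=1}^kv(x_i)$, where $(x_i)$ has density $(k!)^{-1}\prod_{i\ne l}|e(x_i)-e(x_l)|$. These points have intensity $k$ and pair intensity $k^2-\sin^2\pi k(x-y)/\sin^2\pi(x-y)$.

(T4) If $f_1,\dots,f_k$ are polynomials of degree less than $m$, orthonormal in $L^2(dx)$, then $\sum|f_i|^2\le m$ on the circle.

We also use Jacobi's identity: a principal minor of $\mathbf C^{-1}$ equals the complementary minor of $\mathbf C$ divided by $\det\mathbf C$.

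Given $q<n$ and a real polynomial $f$ of degree at most $q$, let $\mathbf A_f$ be the matrix of the map $\mathbf v\mapsto(f(B)v_t)_{t=q+1}^n$ on $\mathbb R^n$. Then $\mathbf A_f\mathbf A_f'=\mathbf T_{n-q}(|f|^2)$, and for $f\neq 0$,

$$\operatorname{dist}^2(\mathbf v,\ker\mathbf A_f)=(\mathbf A_f\mathbf v)'\,\mathbf T_{n-q}(|f|^2)^{-1}\mathbf A_f\mathbf v.\tag{4}$$

We identify $\delta\in\mathbb R^M$ with the polynomial $\delta(z)=\sum_{i=1}^M\delta_iz^i$. Write $\phi(z)=\prod_{i=1}^M(1-\lambda_iz)$ with $|\lambda_i|\le1$, and put $w=|\phi|^2$ and $D_k=D_k(w)$. By Jensen's formula, $\int\log w=0$.

### *A.1 Two Deterministic Lemmas*

**Lemma A.1.** *For $1\le k\le N$, $\ \log(D_N/D_k)\le C\,(N/k)\,M\,L(\boldsymbol\beta)$.*

Step 1 of the proof uses a change of variables in the manner of Johansson (1988). Step 3 is an energy estimate of the kind used by Beurling and Malliavin (1967). It controls all clusters of zeros simultaneously; for a single cluster see Erdős and Turán (1950) and Totik (2012).

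*Proof.* By continuity we may assume that all $|\lambda_i|<1$. Put $L=L(\boldsymbol\beta)$ and

$$\nu(x)=\sum_{i=1}^M\frac{1-|\lambda_i|^2}{|1-\lambda_ie(x)|^2},\qquad\mathcal E(f)=\sum_{l\ge1}\frac{|\hat f(l)|^2}{l}.$$

Then $\int\nu=M$. Comparison of Fourier coefficients gives $\log w(x)=\int\log|1-e(x-t)|^2\,\nu(t)\,dt$. Parseval's identity gives

$$\iint\frac{|f(x)-f(y)|^2}{\sin^2\pi(x-y)}\,dx\,dy=4\sum_l|l|\,|\hat f(l)|^2.\tag{5}$$

*Step 1. A lower bound for $D_k$.* We claim that if $0\le f\le k$ and $\int f=M$, then

$$\log D_k\ge-\int f\log w-\mathcal E(f)-M.\tag{6}$$

Let $\Theta$ be the inverse of $x\mapsto\int_0^x(k+M-f)/k$. It is a bi-Lipschitz map of the circle, with $\Theta'\ge(1+M/k)^{-1}$. Set

$$\kappa(x,y)=\log\frac{|e(\Theta x)-e(\Theta y)|}{|e(x)-e(y)|}.$$

Substitute $\Theta x_i$ for $x_i$ in (T3) and apply Jensen's inequality. This gives

$$\log D_k\ge k\int\log w\circ\Theta+k\int\log\Theta'+k^2\iint\kappa-\iint\frac{\sin^2\pi k(x-y)}{\sin^2\pi(x-y)}\,\kappa .$$

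The first term is $-\int f\log w$, and the second is at least $-M$. The third is $-\mathcal E(f)$, by the Fourier series of $\log|1-e(x)|$. For $0<t<1$ we have $\int[\Theta(y+t)-\Theta(y)]\,dy=t$. Concavity of $\log\sin\pi t$ therefore gives $\int\kappa(y+t,y)\,dy\le0$, so the last double integral is nonpositive. This proves (6).

*Step 2. Smoothing the clusters.* For $\lambda\ge M$, take the maximal dyadic arcs $I$ for which $m_I=\int_I\nu>\lambda|I|$. They are disjoint, $m_I\le2\lambda|I|$, and $\nu\le\lambda$ almost everywhere outside them. Put $\Sigma(\lambda)=\sum_Im_I^2$. Each arc at a higher level lies in an arc at a lower level, so $\Sigma$ is nonincreasing.

Let $\bar\nu$ equal $m_I/|I|$ on each $I$ and $\nu$ elsewhere. Then $0\le\bar\nu\le2\lambda$ and $\int\bar\nu=M$. Let $r(t)=e^{-|I|}$ on $I$ and $r(t)=1$ elsewhere, and define

$$\log w^*(x)=\int\log\frac{|1-r(t)e(x-t)|^2}{r(t)}\,\nu(t)\,dt .$$

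Since $|1-re(x)|^2\ge r|1-e(x)|^2$, we have $w^*\ge w$. Also

$$h:=\int\log w^*=\sum_Im_I|I|\le\Sigma(\lambda)/\lambda .$$

For $l\ne0$, the Fourier coefficients of $\log w^*$ are $-\widehat{\nu^*}(l)/|l|$. Here $\nu^*$ is obtained from $\nu$ by convolving each piece $\nu1_I$ with the Poisson kernel $P_I$ of radius $e^{-|I|}$.

For $t,x\in I$ and all $y$, we have $P_I(t-y)\le C|I|/\sin^2\pi(x-y)$. Hence, for a trigonometric polynomial $f$ and $t\in I$, Jensen's inequality gives

$$\Big|P_I*f(t)-\frac1{|I|}\int_If\Big|^2\le C\int_I\int\frac{|f(x)-f(y)|^2}{\sin^2\pi(x-y)}\,dy\,dx .$$

Take square roots, integrate against $\nu1_I$ and sum over $I$. By the Cauchy–Schwarz inequality and (5),

$$\Big|\int f(\nu^*-\bar\nu)\Big|^2\le C\,\Sigma(\lambda)\sum_l|l|\,|\hat f(l)|^2 .$$

By duality, $\mathcal E(\nu^*-\bar\nu)\le C\Sigma(\lambda)$. Since $Mh\le\Sigma(\lambda)$, it follows that

$$\begin{aligned}-\int\bar\nu\log w\ge-\int\bar\nu\log w^*&=\mathcal E(\bar\nu)+\mathcal E(\nu^*)-\mathcal E(\nu^*-\bar\nu)-Mh\\&\ge\mathcal E(\bar\nu)+\mathcal E(\nu^*)-C_1\Sigma(\lambda).\end{aligned}\tag{7}$$

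*Step 3. The size of the clusters.* Take $\lambda=KM$, where $K$ is defined by $\frac18\log(K/4)=C_1+1$. Apply (5) to the periodic function $H(x)=\int_0^x(\bar\nu-M)$. We obtain

$$\mathcal E(\bar\nu)\ge\int_0^{1/2}t^{-2}\int[H(x+t)-H(x)]^2\,dx\,dt .$$

If $[x,x+t]$ contains an arc $I$ with $m_I\ge2Mt$, then $H(x+t)-H(x)\ge\frac12\int_x^{x+t}\bar\nu$. The square of this increment is then at least $\frac14\sum m_I^2$, summed over all such arcs. For $2|I|\le t\le m_I/(2M)$, the set of $x$ with $I\subseteq[x,x+t]$ has measure at least $t/2$. Therefore

$$\mathcal E(\bar\nu)\ge\frac18\sum_Im_I^2\log\frac{m_I}{4M|I|}\ge(C_1+1)\,\Sigma(KM).$$

On the other hand, $\int\log^-w=\int\log^+w\le\log(1+\int w)=L$. So the left side of (7) is at most $2KML$, and we conclude that

$$\Sigma(KM)\le2KML.\tag{8}$$

*Step 4. Conclusion.* If $k<2KM$, then (T1) gives $\log(D_N/D_k)\le NL\le2K(N/k)ML$.

Otherwise take $\lambda=k/2$. By (6) and (7), $\log D_k\ge\mathcal E(\nu^*)-C_1\Sigma(\lambda)-M$. By (T2), $\log D_N\le\log D_N(w^*)\le Nh+\mathcal E(\nu^*)$. Hence

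$$\log(D_N/D_k)\le(2N/k+C_1)\,\Sigma(k/2)+M,$$

and (8) with the monotonicity of $\Sigma$ completes the proof. $\square$

The next bound is a weighted relative of the volume estimates for Mahler measure of Chern and Vaaler (2001).

**Lemma A.2.** *Put $\psi_\delta=\log(1+|\delta/\phi|^2)$. For every integer $m>M$,*

$$\int_{\mathbb R^M}\exp\Big(-m\int\psi_\delta\Big)d\delta\le(2\pi)^M\,m^{-M/2}D_{m-M}^{-1/2}.$$

*Proof.* For $|\xi|=1$, let $z_1,\dots,z_m$ be the roots of $z^m=\xi$. The average over $\xi$ of $\sum_l\psi_\delta(z_l)$ is $m\int\psi_\delta$. By Jensen's inequality, it suffices to bound $\int\exp(-\sum_l\psi_\delta(z_l))\,d\delta$ when no $z_l$ is a zero of $\phi$.

Let $\mathbf V=(z_l^i/\phi(z_l))_{l\le m,\,i\le M}$. Let $\boldsymbol\Delta$ be a diagonal matrix with independent standard exponential entries $\eta_l$. Since $(1+s)^{-1}=\mathbf Ee^{-s\eta_1}$, the integral equals

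$$\pi^{M/2}\,\mathbf E\det\big(\operatorname{Re}\mathbf V^*\boldsymbol\Delta\mathbf V\big)^{-1/2}.$$

By concavity of $\log\det$ and the Cauchy–Binet formula,

$$\det\operatorname{Re}(\mathbf V^*\boldsymbol\Delta\mathbf V)\ge\det(\mathbf V^*\boldsymbol\Delta\mathbf V)=\sum_{|S|=M}|\det\mathbf V_S|^2\prod_{l\in S}\eta_l .$$

The function $s^{-1/2}$ is convex and $\mathbf E\eta_1^{-1/2}=\sqrt\pi$. So the integral is at most $\pi^M\det(\mathbf V^*\mathbf V)^{-1/2}$.

Let $\mathbf C=(m^{-1}\sum_lz_l^{\,i'-i}|\phi(z_l)|^2)_{i,i'\le m}$. Then $\mathbf V^*\mathbf V/m$ is the leading $M\times M$ block of $\mathbf C^{-1}$. The complementary block of $\mathbf C$ is $\mathbf T_{m-M}(w)$, because averaging over the $z_l$ integrates trigonometric polynomials of degree less than $m$ exactly. Moreover,

$$\det\mathbf C=\prod_l|\phi(z_l)|^2=\prod_i|1-\lambda_i^m\xi|^2\le4^M .$$

Jacobi's identity now gives $\det\mathbf V^*\mathbf V\ge(m/4)^MD_{m-M}$. $\square$

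### *A.2 Proof of Theorem* 2.1

If $n<3000M$, it suffices to use $W\le\|\boldsymbol\varepsilon\|^2$. So assume $n\ge3000M$. Put $q=M$, $N=n-M$, $m=\lfloor N/864\rfloor$ and $k=m-M$. Then $k\ge N/2100$.

*Step 1. Removing the initial values.* We adjoin to the regressors all solutions of the homogeneous recursion. Andrews et al. (2026) use this device for $M=1$. Let $\mathbf P$ be the projection on $(\ker\mathbf A_\phi)^\perp$. By (1), $\mathbf A_\phi\mathbf X\delta=\mathbf A_\delta\boldsymbol\varepsilon$, so (4) gives

$$R(\delta):=\|\mathbf P(\boldsymbol\varepsilon-\mathbf X\delta)\|^2=\boldsymbol\varepsilon'\mathbf A_{\phi-\delta}'\mathbf T_N(w)^{-1}\mathbf A_{\phi-\delta}\,\boldsymbol\varepsilon .$$

Put $W^*=\|\boldsymbol\varepsilon\|^2-\min_\delta R(\delta)$ and $\mathbf U=\mathbf X'\mathbf P\mathbf X$. Then $W\le W^*$, and neither $W^*$ nor $\mathbf U$ depends on the initial values.

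We use the method of mixtures (de la Peña et al., 2009) with Lebesgue measure. Let $v=(|\phi|^2+|\phi-\delta|^2)/2$. Gaussian integration, with the identity $\det(\mathbf I+\mathbf{AB})=\det(\mathbf I+\mathbf{BA})$, gives

$$\int_{\mathbb R^M}e^{(\|\boldsymbol\varepsilon\|^2-R(\delta))/4}\,d\delta=\frac{(4\pi)^{M/2}e^{W^*/4}}{\sqrt{\det\mathbf U}},\qquad\mathbf Ee^{(\|\boldsymbol\varepsilon\|^2-R(\delta))/4}=2^{M/2}\sqrt{\frac{D_N}{D_N(v)}}.\tag{9}$$

Both sides of the first formula are infinite if $\mathbf U$ is singular.

*Step 2. A lower bound for $D_N(v)$.* Put $g=\delta/\phi$, $\psi=\psi_\delta$ and $\chi=\log(v/w)$. Since $v/w=(1+|1-g|^2)/2=|1-g/2|^2+|g/2|^2$, we have

$$2\chi=\log|1-g|+2\log|1-g/2|+\log\cosh\log|1-g|+\log\Big(1+\frac{|g|^2}{|2-g|^2}\Big).$$

The first two terms have nonnegative integrals by Jensen's formula, because $\delta(0)=0$. The last two terms are nonnegative. The fourth is at least $\psi/144$ when $|g|\le10$, and the third is at least $\psi/4$ when $|g|\ge10$. Thus

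$$\int\chi\ge\frac1{288}\int\psi.\tag{10}$$

We also have $\chi\le\log2+\psi$ pointwise.

Choose an orthonormal basis $f_1,\dots,f_k$ of $\{\phi f:\deg f<k\}$ that diagonalizes the form $\int|\cdot|^2e^\chi$. Put $K=\sum|f_i|^2$. By (T4), $0\le m-K\le m$, and $\int(m-K)=M$. Jensen's inequality gives

$$\log\frac{D_k(v)}{D_k}=\sum_i\log\int|f_i|^2e^\chi\ge\int K\chi\ge m\int\chi-M\log2-m\int\psi .$$

By (T1), $\log(D_N(v)/D_k(v))\ge(N-k)\int\chi$. Adding these inequalities and using (10), we obtain

$$\log D_N(v)\ge\log D_k-M\log2+2m\int\psi .$$

Combining this with (9), Tonelli's theorem and Lemma A.2 yields

$$\mathbf E\big[e^{W^*/4}(\det\mathbf U)^{-1/2}\big]\le C^Mn^{-M/2}D_N^{1/2}/D_k.\tag{11}$$

In particular, $\mathbf U$ and $\mathbf X'\mathbf X$ are almost surely invertible.

*Step 3. An upper bound for $\det\mathbf U$.* We may take zero initial values. Then $\mathbf X=\mathbf Z\mathbf H$, where $Z_{ts}=\varepsilon_{t-s}1_{\{s<t\}}$, and $\mathbf H$ consists of the first $M$ columns of the inverse of the $n\times n$ lower triangular Toeplitz matrix $\boldsymbol\Phi$ of $\phi$. Jacobi's identity for $\boldsymbol\Phi\boldsymbol\Phi'$ gives $\det\mathbf H'\mathbf H=D_N$.

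Let $S=n^{-1}\|\mathbf Z\mathbf H(\mathbf H'\mathbf H)^{-1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. This is a nonnegative quadratic form in $\boldsymbol\varepsilon$, with $S\le\|\boldsymbol\varepsilon\|^2$ and $\mathbf ES\le M$. Its eigenvalues lie in $[0,1]$ and have sum at most $M$, so $\mathbf Ee^{S/4}\le2^{M/2}$.

By the arithmetic–geometric mean inequality, $\det\mathbf U\le\det\mathbf X'\mathbf X\le D_N(nS/M)^M$. Since $\sqrt s\le e^{s/4}$, we get

$$\mathbf E(\det\mathbf U)^{1/2}\le(2n)^{M/2}D_N^{1/2}.\tag{12}$$

By (11), (12) and the Cauchy–Schwarz inequality, $(\mathbf Ee^{W^*/8})^2\le C^MD_N/D_k$. Lemma A.1 and $L(\boldsymbol\beta)\ge\log2$ finish the proof. $\square$

### *A.3 Proof of Theorem* 2.2

We first identify the limiting regressors. Convergence of subspaces means convergence of their orthogonal projections.

**Lemma A.3.** *Let $F$ and $G$ be real polynomials with constant term $1$ and all zeros on the unit circle, those of $G$ being simple. Put $r=\deg F$, $b=FG$, $\phi_0=F^2G$ and $M=\deg\phi_0\le n$. Let $u$ solve $F(B)u_t=\varepsilon_t$ for $t\ge1$, with $u_t=0$ for $t\le0$. Let $\mathcal H=\ker\mathbf A_b$, with $q=M-r$.*

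*For the stationary process with polynomial $\phi_0(\rho z)$, the graph $\{(\delta,\mathbf X\delta):\delta\in\mathbb R^M\}$ converges in probability, as $\rho\uparrow1$, to*

$$\{(bg,\ h+g(B)u):\ h\in\mathcal H,\ \deg g\le r,\ g(0)=0\}.$$

*Proof.* For $t\ge1-M$ write $\rho^{-t}Y_t=\gamma_t+Y_t^0$. Here $\phi_0(B)\gamma=0$ on $\mathbb Z$, while $Y^0$ vanishes for $t\le0$ and solves $\phi_0(B)Y_t^0=\rho^{-t}\varepsilon_t$ for $t\ge1$. The graph of $\mathbf X$ is the image of the graph of $\delta\mapsto\delta(B)\gamma$ under the linear map

$$(\delta,h)\mapsto\Big(\delta(\rho\,\cdot),\ \big(\rho^t[h_t+\delta(B)Y_t^0]\big)_{t=1}^n\Big).$$

This map converges to an injective one. It therefore suffices to show that the graph of $\delta\mapsto\delta(B)\gamma$ tends to $\{(\delta,h):b\mid\delta,\ b(B)h=0\}$. We may work over $\mathbb C$.

For a zero $1/\omega$ of $\phi_0$ of multiplicity $k$, put $p_\omega=\phi_0/(1-\omega z)^k$. Let $x_0,\dots,x_{k-1}$ be the first $k$ coefficients of $\delta$ in powers of $1-\omega z$. For a solution $h$ of $\phi_0(B)h=0$, let

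$$y_l=\big((1-\omega B)^lp_\omega(B)h\big)_0,\qquad 0\le l<k .$$

Taken over all $\omega$, these are coordinates for $\delta$ and for $h$. The multiplicity of $1/\omega$ in $b$ is $k'=\lceil k/2\rceil$. So the claimed limit is given by $x_i=0$ for $i<k'$ and $y_l=0$ for $l\ge k'$.

The graph splits into blocks $y_l=\sum_i\zeta_{i+l}x_i$, where $\zeta_l=0$ for $l\ge k$, and

$$\zeta_l=\sum_{t\ge0}\binom{t+k-l-1}{t}(\rho\omega)^t\varepsilon_{-t}\qquad(l<k).$$

Put $\tau=1-\rho$ and $\xi_l=\tau^{k-l-1/2}\zeta_l$. By convergence of covariances, $(\xi_l)_{l<k}$ tends in law to

$$\Big(\int_0^\infty\frac{t^{k-l-1}}{(k-l-1)!}\,e^{-t}\,dZ(t)\Big)_{l<k},$$

where $Z$ is a real Brownian motion if $\omega=\pm1$ and a complex one otherwise. This limit has a density. Since $2k'-2<k$, the determinant of $(\xi_{i+l})_{i,l<k'}$ is a nonzero polynomial in these variables. Hence the inverse of that matrix is $O_P(1)$.

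With $s_i=i-k/2+1/4$, the block equations read

$$\tau^{-s_l}y_l=\sum_i\xi_{i+l}\,\tau^{s_i}x_i .$$

Here $s_i\le-1/4$ for $i<k'$, and $s_i\ge1/4$ for $i\ge k'$. Solving, we express $((x_i)_{i<k'},(y_l)_{l\ge k'})$ as a linear function of the remaining coordinates, with norm $O_P(\tau^{1/2})$. This is the required convergence. $\square$

*Step 1. The polynomial.* Let $m$ be the largest odd integer not exceeding $\min(L/5,M/11)$. Put

$$d=\lfloor M/(11m)\rfloor,\quad r=dm,\quad j=2r+1,\quad s=M-2r,\quad F(z)=(1+z^d)^m .$$

Then $s\ge6r+3$ and $dm^2\ge ML/1452$. Define $v_1,\dots,v_j$ by

$$F(z)\sum_{i=1}^jv_iz^i\equiv z+z^2+\dots+z^{r+1}-z^{j}\pmod{z^{j+1}}.$$

Expanding $1/F$ shows that $|v_i|\le\binom{3m}m\le8^m$. Set $v_{s-i}=v_i$ for $1\le i\le j$, and $v_i=2\cdot32^m$ for $j<i<s-j$. With $\eta=(2M\,32^m)^{-1}$, let

$$G(z)=1+z^s+\eta\sum_{i=1}^{s-1}v_iz^i,\qquad b=FG,\qquad\phi_0=F^2G .$$

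These polynomials are palindromic. The real function $e^{-is\theta/2}G(e^{i\theta})$ differs from $2\cos(s\theta/2)$ by less than $1$. It therefore changes sign $s$ times on $(0,2\pi)$, and $G$ has $s$ simple zeros on the circle.

Subscripts now denote coefficients. By construction, $b_i\ge\eta$ for $0\le i\le r$, and $(b_{r+1},\dots,b_j)=(\eta,0,\dots,0,-\eta)$. Hence

$$(bg)_j=\eta(g_r-g_0)\qquad\text{whenever }\deg g\le r.\tag{13}$$

Taking $g=F$ gives $(\phi_0)_j=0$. For $0\le i<j$, the identity $\phi_0=Fb$ gives $(\phi_0)_i\ge\eta$.

For $j<i\le M/2$, at least one of $i$ and $i-2r$ lies strictly between $j$ and $s-j$. The coefficients of $F^2$ are nonnegative, have sum $4^m$, and equal $1$ at both ends. Therefore $(\phi_0)_i\ge\eta(2\cdot32^m-4^m8^m)\ge\eta$.

By symmetry, exactly the coefficients $j$ and $M-j$ vanish. Since $\|\phi_0\|_\infty\le3\cdot4^m$, the polynomial $\phi_0(\rho z)$ with $\rho$ near $1$ satisfies

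$$L(\boldsymbol\beta)\le\log(1+9\cdot16^m)\le5m\le L,\qquad\mu(\boldsymbol\beta)\ge\frac{\rho^M}{6M\,128^m}\ge\frac{e^{-2L}}M .$$

*Step 2. Time reversal.* For $\deg g\le r$, put $\mathcal R(g)=\operatorname{dist}^2(g(B)u,\mathcal H)$. By (4), with $q=M-r$,

$$\mathcal R(g)=\boldsymbol\varepsilon'\mathbf A_{Gg}'\mathbf T_{n-q}(|b|^2)^{-1}\mathbf A_{Gg}\,\boldsymbol\varepsilon.\tag{14}$$

This form is almost surely positive definite on $\{g_0=0\}$. Indeed, its determinant is a polynomial in $\boldsymbol\varepsilon$, and it is nonzero when $\boldsymbol\varepsilon$ is the $q$th unit vector.

Consequently the limit in Lemma A.3 projects injectively to $\mathbb R^n$. By (13), it meets the hyperplane $\delta_j=0$ transversally, in the subspace $g_r=0$. Since $\boldsymbol\varepsilon=F(B)u$ and $F_0=F_r=1$, we obtain the following limits in probability:

$$RSS(J_M)\to R_1=\min_{g_0=1}\mathcal R(g),\qquad RSS(J_M\setminus\{j\})\to R_0=\min_{g_0=g_r=1}\mathcal R(g).$$

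Write $\min\{\mathcal R(g):g_0=x,\ g_r=y\}=\alpha x^2+2\vartheta xy+\alpha^*y^2$. Then $R_0=\alpha+2\vartheta+\alpha^*$ and $R_1=\alpha-\vartheta^2/\alpha^*$, so

$$R_0-R_1=\frac{(R_0+\alpha^*-\alpha)^2}{4\alpha^*}.\tag{15}$$

Because $G$ is palindromic, reversing $\boldsymbol\varepsilon$ in (14) has the same effect as reversing $(g_0,\dots,g_r)$. Hence $(\alpha,\alpha^*)$ is exchangeable. In particular,

$$P(\alpha^*\ge\alpha)\ge1/2,\qquad\mathbf E\alpha^*=\mathbf E\alpha.\tag{16}$$

*Step 3. A bound for $\mathbf E\alpha$.* Define $\mathbf A_F$ with $q=r$, and put $\mathbf T=\mathbf T_{n-r}(|F|^2)$. Since $\ker\mathbf A_F\subseteq\mathcal H$, formula (4) gives

$$\mathbf E\mathcal R(g)\le\operatorname{tr}\big[\mathbf T^{-1}\mathbf T_{n-r}(|g|^2)\big]=\int|g|^2\Lambda .$$

Here $\Lambda$ is the sum of the squared moduli of the first $n-r$ orthonormal polynomials for the weight $|F|^2$. By (T4), $|F|^2\Lambda\le n$. Also $\mathbf T\succeq\mathbf F\mathbf F'$, where $\mathbf F$ is the lower triangular Toeplitz matrix of $F$ of size $n-r$. Hence

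$$\int\Lambda=\operatorname{tr}\mathbf T^{-1}\le n\sum_{0\le t<(n-r)/d}\binom{t+m-1}{m-1}^2\le dm^2\Big(\frac{en}r\Big)^{2m}.$$

Put $A=4en/r$ and $y=i(1-z^d)/(1+z^d)$, and take

$$V(y)=\frac{\sin(m\arcsin(y/A))}{my/A},\qquad g(z)=(1+z^d)^{m-1}\,\frac{V(y)}{V(i)} .$$

As $m$ is odd, the numerator of $V$ is a Chebyshev polynomial in $y/A$, up to sign. So $V$ is an even real polynomial of degree $m-1$, and $V(i)\ge1$. Thus $g$ is a real polynomial of degree less than $r$ with $g_0=1$, and $\alpha\le\mathcal R(g)$.

On the circle, $y$ is real with density $1/(\pi(1+y^2))$, and $|1+z^d|^2=4/(1+y^2)$. For $|y|\le A$ we have $|V(y)|\le\min(1,A/(m|y|))$, so

$$\int_{|y|\le A}|g|^2\Lambda\le\frac n{4\pi}\int_{-A}^AV(y)^2\,dy\le\frac{nA}{\pi m}.$$

For $|y|>A$, the Chebyshev polynomial is at most $(2|y|/A)^m$ in modulus. This gives $|g|\le\frac A{2m}(4/A)^m$. Altogether,

$$\mathbf E\alpha\le\frac{nA}{\pi m}+\frac{dA^2}4\le\frac{34\,n^2}{dm^2}.$$

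If $c_0$ is small enough, Theorem 2.1 and concentration of $\|\boldsymbol\varepsilon\|^2$ give $P[RSS(J_M)\ge n/2]\ge11/12$ for every $\rho$. Hence $P(R_0\ge n/2)\ge11/12$. By Markov's inequality, $\alpha^*\le12\,\mathbf E\alpha$ with probability at least $11/12$. Now (15) and (16) yield

$$P\big(R_0-R_1\ge dm^2/6528\big)\ge\tfrac12-\tfrac1{12}-\tfrac1{12}=\tfrac13 .$$

The convergence in Step 2 and $dm^2\ge ML/1452$ complete the proof. $\square$

### *A.4 Proofs of Corollaries* 2.1 *and* 2.2

The upper bound in (3) follows from Theorem 2.1 and $W\le\|\boldsymbol\varepsilon\|^2$.

For the lower bound, the difference in Theorem 2.2 is at most $W$, and adding lags can only increase $W$. If $c_0n\ge55$, decrease $L$, and then $M$ if necessary, until their product lies between $\frac12\min(c_0n,ML)$ and $c_0n$. This can be done with $L\ge5$ and $M\ge11$, so Theorem 2.2 applies. For the finitely many remaining pairs $(n,M)$, white noise gives $\mathbf EW>0$.

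The first assertion of Corollary 2.2 follows from $RSS(J_M)=\|\boldsymbol\varepsilon\|^2-W$ and Theorem 2.1. For white noise, $RSS(J_M)/n\to1$ in probability, so a uniformly consistent multiplier must be asymptotic to $1/n$.

Suppose that $M_nL_n\ge\epsilon n$ along a subsequence, with $0<\epsilon\le c_0$. Apply Theorem 2.2 with $L=\epsilon n/M_n$. It gives stationary processes with $P(W\ge c_1\epsilon n)\ge1/4$, so such a multiplier fails. $\square$

### *A.5 Proofs of Theorems* 2.3 *and* 2.4

**Lemma A.4.** *If $M\log(2M)/n\to0$, then with probability tending to $1$, uniformly in $\boldsymbol\beta$ and the initial values,*

$$\|\mathbf X\delta\|\ge\frac{\sqrt n\,\|\delta\|}{2\|\phi\|_\infty}\qquad\text{for all }\delta\in\mathbb R^M.$$

*Proof.* With $q=M$, we have $\|\phi\|_\infty\|\mathbf X\delta\|\ge\|\mathbf A_\phi\mathbf X\delta\|=\|\mathbf A_\delta\boldsymbol\varepsilon\|$. Extend $\boldsymbol\varepsilon$ periodically. Then

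$$\sum_{t=1}^n(\delta(B)\varepsilon_t)^2=\int|\delta|^2S,\qquad S(x)=\sum_{|l|<M}e(lx)\sum_{t=1}^n\varepsilon_t\varepsilon_{t+l}.$$

For each $x$, $S(x)$ is a Gaussian quadratic form with mean $n$, operator norm at most $2M$ and squared Frobenius norm at most $2Mn$. Apply the exponential inequality for such forms at $20M$ equally spaced points, and then Bernstein's inequality for trigonometric polynomials. This gives

$$\sup_x|S(x)-n|=O_P\big(\sqrt{nM\log(2M)}\big)=o_P(n).$$

The terms $t=1,\dots,M$ are absent from $\|\mathbf A_\delta\boldsymbol\varepsilon\|^2$. Their sum is at most $\|\delta\|^2\sup_x|\sum_{|t|<M}\varepsilon_te(tx)|^2$. By the same grid argument, this supremum is $O_P(M\log(2M))=o_P(n)$. $\square$

*Proof of Theorem* 2.3. (i) Write $R=RSS(J_M)$. If $C_2$ is large enough, the following hold with probability tending uniformly to $1$: $W\le a_n/8$ by Theorem 2.1, $n/2\le R\le\|\boldsymbol\varepsilon\|^2\le2n$, and the conclusion of Lemma A.4.

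On this event, $n\log(RSS(\Gamma)/R)\le2W\le a_n/4$. The averaging factors change a difference of criteria by at most $2M\le a_n/4$. Hence, for every $J$,

$$\widetilde{GIC}(J)-\widetilde{GIC}(\Gamma)\ge n\log\frac{RSS(J)}R+\Big(|J|-|\Gamma|-\frac12\Big)a_n.\tag{17}$$

This is positive when $J\supsetneq\Gamma$.

Suppose that $J$ omits $s\ge1$ true lags, and let $\widehat{\boldsymbol\beta}_J$ be its least squares estimator. By Lemma A.4 and (A1.1), for large $n$,

$$RSS(J)-R=\|\mathbf X(\widehat{\boldsymbol\beta}_J-\widehat{\boldsymbol\beta})\|^2\ge\Big(\tfrac12\sqrt{sn}\,\mu_n-\sqrt W\Big)^2\ge\frac{sn\mu_n^2}8.\tag{18}$$

Since $\|\boldsymbol\beta\|\le\|\phi\|_\infty$, we have $s\mu_n^2\le1$. So the right side of (17) is at least $sn\mu_n^2/32-2sa_n>0$. Thus $\Gamma$ is the unique minimizer over all subsets.

The squared $t$-statistics are proportional to $RSS(J_M\setminus\{i\})-R$. This difference is at most $W\le a_n/8$ for $i\notin\Gamma$, and by (18) it is at least $n\mu_n^2/8$ for $i\in\Gamma$. Hence $\Gamma$ belongs to the ordered list, and the two-step procedure selects it.

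(ii) For large $n$, Theorem 2.2 applies with $L=\min(L_n,c_0n/M_n)$. Since $a_n=o(n)$, we still have $a_n\le c_2M_nL$. The resulting process has $|\Gamma|=M_n-2$. With probability at least $1/4-o(1)$,

$$n\log\frac{RSS(\Gamma)}R\ge\frac{n\,[RSS(\Gamma)-R]}{\|\boldsymbol\varepsilon\|^2}\ge\frac{c_1}2M_nL .$$

The two additional lags increase the penalty and the averaging term together by at most $2a_n+4$. For $c_2=c_1/8$ and large $n$, it follows that $\widetilde{GIC}(J_M)<\widetilde{GIC}(\Gamma)$ on this event. Both procedures examine $J_M$, so neither selects $\Gamma$. $\square$

*Proof of Theorem* 2.4. Here $L(\boldsymbol\beta)\le2p$. For $k\ge j_{\max}$, let $W_k=\|\boldsymbol\varepsilon\|^2-RSS(J_k)$. By Theorem 2.1 and a union bound, with probability tending uniformly to $1$,

$$W_k\le Cpk+\sqrt{a_n}\qquad\text{for all }j_{\max}\le k\le M_n .$$

If $c_3$ is small enough, we may also assume that $RSS(J_k)\ge n/2$ for these $k$. For $k>j_{\max}$ and large $n$,

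$$n\log\frac{RSS(J_{j_{\max}})}{RSS(J_k)}\le2W_k\le2Cp(p+1)(k-j_{\max})+2\sqrt{a_n}<(k-j_{\max})a_n .$$

Since $c_{n,k}$ is nondecreasing in $k$, no such order is selected.

For $k<j_{\max}$, apply the argument for (18) with horizon $j_{\max}$ and $\|\phi\|_\infty\le2^p$. It gives

$$n\log\frac{RSS(J_k)}{RSS(J_{j_{\max}})}\ge c\,4^{-p}n\mu_n^2 .$$

By (A1.1), this eventually exceeds $p(a_n+2)$, which bounds the saving in the other terms of the criterion. $\square$
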